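# Hierarchical Mixture Models: Classification Independent of Depth

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Sandler's hierarchical mixture model an adversary grows a tree of topics by random mutations of expected $L_1$ size at least $\Delta$. A classifier that knows one path from the root must find where a document's topic leaves that path. We ask how many words this takes, and whether deeper hierarchies need longer documents.

They do not. If the mutations are sufficiently spread over the vocabulary, $t$ words give the exact position with error $O((1-\Delta^2/4)^{t/2})$. The constant is absolute and the exponent is optimal. The guarantee holds even if the adversary designs one branch after inspecting another. Maximum likelihood and the pseudoinverse classifier have no such guarantee. Against this adversary, the relevances of a document that mixes topics cannot be recovered from any bounded number of words.

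The analysis also yields a sharp theorem on change points in arbitrary dependent sequences with known laws. If adjacent change points can be told apart with error $\delta$, then the change point can be located exactly with error $O(\delta\log(1/\delta)/\log\log(1/\delta))$, whatever the length of the sequence. Three-state Markov chains attain this order.

**General Terms:** Algorithms, theory

**Keywords:** Topic hierarchies, document length, change points, martingales

## 1 Introduction

Provable methods for topic inference are attractive because the number of words they need does not grow with the vocabulary [8, 1]. Sandler [15] proposed a model in which it need not grow with the number of topics either. Each topic is a random mutation of its parent. The classifier sees only one chain of topics, say `base` → `arts` → `music` → `opera`, and should report `arts` for a document about sculpture.

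One size parameter remains, namely the length $l$ of the chain. For error $\varepsilon$, the pseudoinverse analysis of [15] leads to $O(l^2\log(l/\varepsilon)/\Delta^2)$ words. When the source of the document is one of the known topics, the estimator of Arora et al. [1] uses $O(\lambda^2\log l)$ words, where $\lambda$ is a condition number. Hypothesis selection [3] uses $O(\log(l/\varepsilon)/\Delta^2)$ words, and the logarithm is necessary for general families of distributions (see [7] for the current state of that problem). We show that the mutation process makes it unnecessary, even when the source is off the path.

The difficulty is that the adversary may leave a set of terms untouched for many generations and then move them sharply. The evidence supplied by successive generations therefore obeys no law of large numbers.

**Remark:** The problem resembles locating a change point, since a document follows the mutations of the path up to some generation and then stops following them. For independent observations, this theory runs from Hinkley [5] to recent finite-sample bounds [18]. The general theory for dependent observations [9, 14] concerns sequential detection and assumes a law of large numbers for the log-likelihood ratio. We assume only that adjacent change points are distinguishable. We know of no earlier length-free bound under that assumption.

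**1.1 Our Contributions.** First, we determine the document length: $(2+o(1))\ln(1/\varepsilon)/|\ln(1-\Delta^2/4)|$ words are sufficient and necessary as $\varepsilon\to0$, at every depth (Theorem 3.7 and Proposition 4.1). As in [15], the *slope*, which measures how widely a mutation is spread, must be large. Our requirement is linear in the depth, compared with about $l^{3/2}$ there. It is polynomial rather than logarithmic in $1/\varepsilon$.

Second, we find how much harder it can be to locate a change point than to test two adjacent ones. The worst-case factor is $\Theta(\log(1/\delta)/\log\log(1/\delta))$ (Theorems 3.4 and 4.2).

Third, we show that the standard methods do not suffice. Maximum likelihood fails on deep paths at every fixed document length (Theorem 4.3). An adversary who looks across branches, as the model permits, defeats the pseudoinverse on a path of length two and makes mixture weights unrecoverable (Theorem 4.4).

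Our statistic is a relative of Page's CUSUM [13] and of e-detectors [16], and its false alarms are bounded by Ville's argument [17]. Adaptive error budgets appear in alpha-investing [4]. We also borrow size-biasing [11], and the comparison of two hypotheses through their midpoint [10, 2]. The new ingredient is the rule that sets the error budget, together with its analysis.

**1.2 Organization of the paper.** Section 2 collects tools. Section 3 gives the model, the algorithms and the upper bounds. Section 4 gives the lower bounds.

## 2 Preliminaries

**2.1 Concentration bounds.** We use two standard results.

LEMMA 2.1 (HOEFFDING [6]). *Let $X$ be a sum of independent mean-zero variables whose ranges have squared lengths summing to at most $\sigma^2$. Then $\mathrm E X^2\le\sigma^2/4$ and $\mathrm E\exp(\lambda X)\le\exp(\lambda^2\sigma^2/8)$ for all real $\lambda$.*

LEMMA 2.2 (DKW INEQUALITY [12]). *The empirical distribution function $F_N$ of $N$ independent samples from $F$ satisfies $\Pr[\|F_N-F\|_\infty>x]\le2\exp(-2Nx^2)$. Hence $\mathrm E\|F_N-F\|_\infty\le\sqrt{2/N}$.*

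**2.2 Change points.** Let $q_i(\cdot\mid x_{<i})$ and $p_i(\cdot\mid x_{<i})$, for $1\le i\le l$, be known conditional distributions on a finite alphabet. For $0\le j\le l$, let $H_j$ be the law of $(x_1,\dots,x_l)$ when the first $j$ symbols follow $q$ and the rest follow $p$. We call the problem *$\delta$-separated* if
$$\sum_x\min(H_{j-1}(x),H_j(x))\le\delta\qquad(1\le j\le l).$$
The left side is the least possible sum of the two error probabilities in testing $H_{j-1}$ against $H_j$.

## 3 Classification along a Path

**3.1 Model for the hierarchy.** We use the process of [15]. A topic is a distribution on $n$ terms, and the root $T_0$ is arbitrary. Topics are created one at a time. To create a child of $T$, the adversary inspects everything generated so far. He then chooses the laws of independent variables $\mathcal E(u)\in[A_u,B_u]$, one for each term, such that
$$\mathcal E(u)\ge-T(u),\qquad \mathrm E\,\mathcal E(u)=0,\qquad \mathrm E\|\mathcal E\|_1\ge\Delta,\qquad \frac{\mathrm E\|\mathcal E\|_1}{\|B-A\|_2}\ge s.$$
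Here $0<\Delta<2$, and $s$ is the slope. The child is $T'=(T+\mathcal E)/Z$, where $Z=1+\sum_u\mathcal E(u)$. If $Z=0$ we put $T'=T$. The first two conditions give $\mathrm E\|\mathcal E\|_1\le2$, so
$$\|B-A\|_2\le\sigma:=2/s.$$
An unlucky run can leave no legal move, so we also let the adversary *pass* by taking $\mathcal E=0$.

Fix in advance the positions in the tree of a path $T_0,\dots,T_l$, with $l\ge1$, and of a source topic $S$. All have depth at most $h$. Let $T_{j^*}$ be the deepest topic on the path that equals $S$ or is an ancestor of it. The classifier receives the path and a document $w\sim S^{\otimes t}$, and must output $j^*$. It does not know the mutation laws. Probabilities are taken over the hierarchy, the document and the classifier's coins.

**3.2 Analysis: Overview.** At step $j$ we compute a score $e_j\in[0,\infty]$, which tends to be large when $j\le j^*$. We cannot stop at the first low score, because a long path produces accidental ones. We must be able to reverse a rejection. But a correct rejection then has to survive arbitrarily many chances of reversal.

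The following scan controls reversals through a table of numbers $m_{k,j}\in[0,1]$, for $1\le k<j\le l$. We use the convention $0\cdot\infty=0$.

ALGORITHM 3.1 (SCAN).

Input: Scores $e_1,\dots,e_l$, a table $m$, and thresholds $1\le\theta\le K$ with $K\ge4$.
Output: An index in $\{0,\dots,l\}$.

1. *Start awake. For $j=1,\dots,l$, apply the rule for the current state:*
   - *Awake: if $e_j<\theta$, fall asleep with date $j$ and wealth $W=0$.*
   - *Asleep with date $k$: if $We_j\ge1$, wake up. Otherwise set $W\leftarrow\max(We_j,\,m_{k,j}^4)$.*
2. *Return $l$ if awake, and the date minus one if asleep.*

Write $W_j\in[0,1]$ for the wealth after step $j$, and let
$$A_{k,j}=\{\text{the scan is asleep before step $j$ with date at most $k$, and } e_j\ge K\}.$$
We take $m_{k,j}$ to be the probability of $A_{k,j}$ for data whose true position is $j$. Thus the scan receives wealth only when many wrong rejections, at least as old as its own, could be corrected. Each such correction happens once, and this will bound the total wealth received.

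**3.3 Analysis of the scan.** One argument serves both applications. Let $\mathcal F_0\subset\dots\subset\mathcal F_l$ and $\mathcal G_j\subset\mathcal F_j$ be $\sigma$-fields. Suppose $e_j$ is $\mathcal F_j$-measurable and $m_{k,j}$ is $\mathcal G_j$-measurable. Let $Q_0,\dots,Q_l$ be probability laws with expectations $\mathrm E_j$, such that $e_j>0$ almost surely under $Q_j$.

For $x\in[0,1]$ define
$$\Phi(x,e)=\min(1,xe^{-1/2})+\tfrac x2(1-e^{-1/2})_+^2 .$$
This equals $x(1+1/e)/2$ for $e\ge1$, and $\min(1,xe^{-1/2})$ for $e\le1$. Hence $\Phi$ takes values in $[0,1]$, is 1-Lipschitz in $\ln e$, and satisfies
$$\Phi(x,e)\le x(1+1/e)/2. \tag{1}$$

We assume that for some $\eta\ge0$, every $j\ge1$ and every $\mathcal F_{j-1}$-measurable $f\in[0,1]$:

- **(A)** $|\mathrm E_jf-\mathrm E_{j-1}f|\le\eta$.
- **(B)** $\mathrm E_j\Phi(f,e_j)\le\mathrm E_{j-1}f+\eta$.
- **(C)** $\gamma_j:=\max_{k<j}|m_{k,j}-Q_j(A_{k,j}\mid\mathcal G_j)|$ satisfies $\mathrm E_j\gamma_j\le\eta$, with $\gamma_1=0$.

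For $0<v\le1$, let $U_{k,j}(v)$ be the part of $A_{k,j}$ on which the scan's date $d$ has $m_{d,j}\ge v$. Then
$$Q_j(A_{k,j}\setminus U_{k,j}(v)\mid\mathcal G_j)\le v+\gamma_j. \tag{2}$$
Indeed, let $k'\le k$ be the largest index with $m_{k',j}<v$. The event in (2) is contained in $A_{k',j}$, and it is empty if no such index exists.

Let $g_j=Q_j(\text{asleep after step }j)$. We first show that wrong rejections do not accumulate.

LEMMA 3.1 (WRONG REJECTIONS). *Suppose $Q_i(e_i<\theta)\le a$ and $Q_i(e_i<K)\le b$ for all $i$. Let $0<v\le1$, and let $L\ge1$ be an integer with $K^Lv^4\ge1$. Then for all $j$,*
$$g_j\le2La+2b+2v+10L^2\eta .$$

*Proof.* Consider the window of the last $\min(j,2L)$ steps ending at $j$. For $i$ in the window, (A) shows that $Q_j$ and $Q_i$ differ by at most $2L\eta$ on $\mathcal F_i$. So the $Q_j$-probability that some score in the window is below $\theta$ is at most $2L(a+2L\eta)$.

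Suppose no score in the window is below $\theta$, yet the scan is asleep after step $j$. Then $j>2L$, the scan slept through the whole window, and its wealth never decreased there. Call step $i$ *useful* if $U_{i-1,i}(v)$ occurs. After one useful step the wealth is at least $v^4$, and $L$ more would wake the scan. So at least $L$ of the $2L$ steps begin asleep and are not useful.

By (2), a given step of the window has this property with $Q_j$-probability at most $b+v+\eta+2L\eta$. By Markov's inequality, $L$ such steps occur with at most twice that probability. Adding the two bounds proves the lemma. ■

The key lemma bounds the total wealth granted to one date.

LEMMA 3.2 (TOTAL GRANTS). *For every $k\ge1$,*
$$\sum_{j>k}\mathrm E_j\,m_{k,j}^4\le192\,(g_k+3l\eta).$$

*Proof.* For $j\ge k$, let $D_j$ be the event that the scan is asleep after step $j$ with date at most $k$. These events decrease with $j$. Fix $0<v\le1$ and define
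$$\psi_j=\mathbf 1_{D_j}\min\Big(1,\frac{v^2}{2\sqrt{W_j}}\Big).$$
For $j>k$, let $f$ be the indicator of $D_{j-1}\cap\{W_{j-1}<v^4/4\}$, and put $x=\psi_{j-1}-f$. Write $U=U_{k,j}(v)$. We claim that
$$\psi_j+\frac{v^2}{16}\mathbf 1_U\le f+\Phi(x,e_j). \tag{3}$$
There are three cases.

- Outside $D_{j-1}$ the left side is zero.
- If $f=1$, then on $U$ the scan either wakes or gets wealth at least $v^4$, so $\psi_j\le1/2$. Outside $U$ we have $\psi_j\le1$.
- Otherwise $x=v^2/(2\sqrt{W_{j-1}})\ge v^2/2$ and $\psi_j\le\min(1,xe_j^{-1/2})$. On $U$ we have $e_j\ge4$, so the second term of $\Phi$ is at least $x/8\ge v^2/16$.

Taking expectations in (3) and using (A) and (B) gives
$$\mathrm E_j\psi_j+\frac{v^2}{16}Q_j(U)\le\mathrm E_{j-1}\psi_{j-1}+2\eta .$$
By (2) and (C), $Q_j(U)\ge\mathrm E_j(m_{k,j}-v)_+-2\eta$. We sum over $j$ and use $\mathrm E_k\psi_k\le g_k$ to obtain
$$\sum_{j>k}\mathrm E_j(m_{k,j}-v)_+\le16v^{-2}(g_k+3l\eta).$$
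The lemma follows from the identity $m^4=12\int_0^1v^2(m-v)_+\,dv$. ■

Small grants in turn protect a correct rejection.

LEMMA 3.3 (WRONG REVERSALS). *Fix $k$ and put $M=\sum_{j>k}m_{k,j}^4$. Suppose a law $P$ satisfies*
$$\mathrm E_P\min(1,fe_j)\le\mathrm E_Pf+\eta \tag{4}$$
*for all $j>k$ and all $\mathcal F_{j-1}$-measurable $f\in[0,1]$. Then*
$$P(\text{the scan falls asleep at step $k$ and later wakes})\le2\,\mathrm E_P\min(1,M)+l\eta .$$

*Proof.* Let $M_j$ be the partial sum of $M$ through step $j$. Let $C_j$ be the event that the scan is asleep after step $j$ with date $k$, and $M_j\le1$. Put $Y_j=W_j\mathbf 1_{C_j}$, so that $Y_k=0$. Let $V_j$ be the event that $C_{j-1}$ holds and the scan wakes at step $j$. Then
$$Y_j+\mathbf 1_{V_j}\le\min(1,Y_{j-1}e_j)+m_{k,j}^4\mathbf 1_{\{M_j\le1\}}.$$
Summing expectations gives $\sum_jP(V_j)\le\mathrm E_P\min(1,M)+l\eta$. The event in the lemma is contained in $\bigcup_jV_j\cup\{M>1\}$, and $P(M>1)\le\mathrm E_P\min(1,M)$. ■

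**3.4 Locating a change point.** In our first application the three conditions hold exactly.

THEOREM 3.4. *There is an absolute constant $C$ such that every $\delta$-separated problem with $0<\delta\le1/100$ has an estimator $\hat\jmath$ with*
$$\max_{0\le j\le l}H_j(\hat\jmath\ne j)\le C\delta\,\frac{\ln(1/\delta)}{\ln\ln(1/\delta)} .$$

*Proof.* Take $Q_j=H_j$ and $e_j=q_j(x_j\mid x_{<j})/p_j(x_j\mid x_{<j})$. Let $\mathcal F_j$ be generated by $x_1,\dots,x_j$, and let $\mathcal G_j$ be trivial. Set $\theta=1$, and let $K\ge4$ be the least integer with $K^K\ge\delta^{-4}$. Then $K=O(\ln(1/\delta)/\ln\ln(1/\delta))$.

Define $m_{k,j}=H_j(A_{k,j})$ by induction on $j$. This is possible because $A_{k,j}$ depends only on earlier columns of the table. Conditions (A) and (C) hold with $\eta=0$. So does (B), by (1) and $\mathrm E_j[1/e_j\mid\mathcal F_{j-1}]\le1$.

The laws $H_{j-1}$ and $H_j$ differ only in the rule for symbol $j$. Separation therefore says that
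$$\mathrm E_j\min(1,1/e_j)=\mathrm E_{j-1}\min(1,e_j)\le\delta. \tag{5}$$
Hence Lemma 3.1 applies with $a=v=\delta$, $b=K\delta$ and $L=K$. It gives $g_j\le g:=(4K+2)\delta$.

Under $H_j$ the scan can err in only three ways.

- It is asleep after step $j$. This has probability at most $g$.
- The score $e_{j+1}$ is at least 1. By (5), this has probability at most $\delta$.
- It falls asleep at step $j+1$ and later wakes. For $i>j$ we have $\mathrm E_j[e_i\mid\mathcal F_{i-1}]\le1$, so (4) holds. Lemmas 3.2 and 3.3 bound the probability by $384g$.

The total is $O(K\delta)$. ■

**3.5 Hierarchical Models: Analysis.** Let $t\ge2$, and put
$$\beta=1-\Delta^2/4,\qquad\delta=\beta^{t/2},\qquad\eta=\delta/l .$$
We may assume $\delta\le1/4$, since otherwise an error bound $O(\delta)$ is trivial. Let $[w]$ denote the set of distinct terms in $w$.

ALGORITHM 3.2 (PLACING A DOCUMENT).

Input: A path $T_0,\dots,T_l$, the parameter $\Delta$, and a document $w$ of length $t$.
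Output: An estimate of $j^*$.

1. *Use the thresholds $\theta=K=1/\delta$ and, with $0/0=1$, the scores*
$$e_j(w)=\prod_{u\in[w]}\frac12\Big(1+\frac{T_j(u)}{T_{j-1}(u)}\Big).$$
2. *For $j=2,\dots,l$, simulate $N=\lceil2/\eta^2\rceil$ fresh documents from $T_j^{\otimes t}$ and scan each through step $j-1$. Let $m_{k,j}$ be the fraction for which $A_{k,j}$ occurs.*
3. *Run Algorithm 3.1 on $w$.*

Step 2 is done once per path and takes $O(nl+l^4t/\delta^2)$ arithmetic operations. Each document then costs $O(lt)$.

Normalization and repeated words keep $T_j^{\otimes t}$ from being an exact martingale, so we first bound their effect. For a mutation $\mathcal E$ of $T$, define the *multipliers* $\rho(u)=1+\mathcal E(u)/T(u)$, with $\rho(u)=1$ if $T(u)=0$. Given the past, they are independent and nonnegative with mean one. Hence $R(w)=\prod_{u\in[w]}\rho(u)$ has conditional mean one for every fixed $w$.

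LEMMA 3.5 (ONE MUTATION). *If $t^2\sigma\le1$, then conditionally on the past,*
$$\mathrm E\,\|T^{\otimes t}R-T'^{\otimes t}\|_1\le8t^2\sigma,\qquad\mathrm E\min(1,t|\ln Z|)\le t\sigma .$$

*Proof.* Write $T^{\otimes t}(w)R(w)=\prod_i\kappa_i(w_i)$. Here $\kappa_i(u)$ is $T(u)$ if $u$ occurs among $w_1,\dots,w_{i-1}$, and $T(u)+\mathcal E(u)$ otherwise. Since $|\mathcal E(u)|\le\sigma$,
$$\|\kappa_i-T'\|_1\le Y:=|Z-1|+t\sigma .$$
By induction on the number of positions, the distance between the products is at most $(1+Y)^t-1\le tY\exp(tY)$. Lemma 2.1 gives $(\mathrm EY^2)^{1/2}\le3t\sigma/2$ and
$$\mathrm E\exp(2tY)\le2\exp(2t^2\sigma+t^2\sigma^2/2)<25 .$$
The first bound follows by Cauchy–Schwarz. The second follows from $\min(1,t|\ln Z|)\le2t|Z-1|$ and $\mathrm E|Z-1|\le\sigma/2$. ■

From now on we assume:

**(H)** $s\ge32ht^2/\delta$, and at each step of the path the adversary passes with probability at most $\delta$.

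Both bounds in Lemma 3.5 are then at most $\delta/(2h)\le\eta/2$.

Let $Q_j$ be the joint law of the hierarchy, the classifier's coins and a document $w\sim T_j^{\otimes t}$. Let $\mathcal G_j$ be generated by $T_0,\dots,T_j$ and the simulations through round $j$. Let $\mathcal F_j$ be generated by $\mathcal G_j$ and $w$.

LEMMA 3.6. *Conditions (A), (B) and (C) hold, and $Q_j(e_j<1/\delta)\le11\delta$.*

*Proof.* The events $A_{k,j}$ are nested in $k$, so (C) follows from Lemma 2.2.

Let $\rho_j,R_j,Z_j$ belong to the mutation that creates $T_j$. Define the unnormalized score $\tilde e_j=\prod_{u\in[w]}(1+\rho_j(u))/2$. Then
$$|\ln e_j-\ln\tilde e_j|\le t|\ln Z_j|. \tag{6}$$
Let $\tilde Q_j$ be the law obtained by giving $w$ the weight $T_{j-1}^{\otimes t}(w)R_j(w)$ in place of $T_j^{\otimes t}(w)$. It agrees with $Q_{j-1}$ on the document, the coins and everything generated before this mutation. By Lemma 3.5 it is within $\eta/2$ of $Q_j$. This proves (A).

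Condition on the past and put $c(u)=\mathrm E[2\rho_j(u)/(1+\rho_j(u))]$. Since $\rho_j(u)$ has mean one,
$$1-c(u)=\mathrm E\,\frac{(\rho_j(u)-1)^2}{2(1+\rho_j(u))}\ \in\ \Big[0,\ \tfrac12\mathrm E|\rho_j(u)-1|\Big]. \tag{7}$$
Under $\tilde Q_j$, given the past and $w$, the mean of $1/\tilde e_j$ is $\prod_{u\in[w]}c(u)\le1$. By (1), the $\tilde Q_j$-mean of $\Phi(f,\tilde e_j)$ is at most $\mathrm E_{j-1}f$. Changing the law to $Q_j$ costs $\eta/2$. Changing the score to $e_j$ costs another $\eta/2$, by (6). This proves (B).

If the adversary does not pass, Cauchy–Schwarz and (7) give
$$\sum_uT_{j-1}(u)(1-c(u))\ge\frac{(\mathrm E\|\mathcal E\|_1)^2}{\mathrm E\sum_u2T_{j-1}(u)(1+\rho_j(u))}\ge\frac{\Delta^2}4 .$$
By (7), each summand on the left is at most $\sigma$. Summing over $w_t,\dots,w_1$ in turn, we get
$$\sum_wT_{j-1}^{\otimes t}(w)\prod_{u\in[w]}c(u)\le(\beta+t\sigma)^t\le\delta^2\exp(t^2\sigma/\beta)\le3\delta^2,$$
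where we used $t^2\sigma\le\delta\le\beta$. By Markov's inequality, and allowing for a pass, $\tilde Q_j(\tilde e_j<3/\delta)\le10\delta$. By (6), $e_j\ge\tilde e_j/3$ unless $t|\ln Z_j|>1$. Therefore $Q_j(e_j<1/\delta)\le10\delta+\eta\le11\delta$. ■

We can now prove the main result.

THEOREM 3.7. *Under (H), for every adversary, path and source, Algorithm 3.2 returns $j^*$ with probability at least $1-C(1-\Delta^2/4)^{t/2}$, where $C$ is an absolute constant.*

*Proof.* Apply Lemma 3.1 with $a=b=11\delta$, $v=\delta$ and $L=4$. It gives $g_j\le272\delta$ for all $j$.

Let $T_{j^*}=S_0,S_1,\dots,S_d=S$ be the lineage of the source below the path, and let $R'_i$ be the factor $R$ of the mutation that creates $S_i$. Let $P_i$ be the law that gives $w$ the weight
$$S_i^{\otimes t}(w)\prod_{i'>i}R'_{i'}(w).$$
Later factors are nonnegative with conditional mean one. Lemma 3.5 therefore bounds the $L_1$ distance between $P_{i-1}$ and $P_i$ by $\delta/(2h)$. So $P:=P_0$ is within $\delta/2$ of the true law $P_d$, and it suffices to bound the error under $P$.

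The law $P$ has two useful properties. First, it agrees with $Q_{j^*}$ on $\mathcal F_{j^*}$. Second, for $j>j^*$ the mutation that creates $T_j$ keeps its original law, given $w$ and everything generated earlier. To see this, note that it contributes no factor to the weight. Factors from earlier mutations are fixed by the conditioning, and factors from later ones integrate to one. This holds however the adversary interleaves the two branches.

Hence $\tilde e_j$ has conditional mean one under $P$. By (6) and Lemma 3.5, inequality (4) holds for every $j>j^*$. We bound the three kinds of error as before.

- The scan is asleep after step $j^*$ with probability $g_{j^*}\le272\delta$.
- Taking $f=\delta$ in (4) gives $P(e_{j^*+1}\ge1/\delta)\le2\delta$.
- Take $k=j^*+1$ in Lemma 3.3. The sum $M$ depends only on the hierarchy and the coins, whose law is the same under $P_d$ and every $Q_j$. By Lemma 3.2, $\mathrm E_P\min(1,M)\le192(g_k+3\delta)+\delta/2$. So a wrong reversal has probability $O(\delta)$.

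If $j^*=l$, only the first kind can occur. ■

In particular, under (H), error $\varepsilon$ is achieved with $\lceil8\ln(C/\varepsilon)/\Delta^2\rceil$ words.

## 4 Lower Bounds

**4.1 The upper bounds are sharp.** A single mutation already forces the exponent of Theorem 3.7.

PROPOSITION 4.1. *Fix $\Delta$, $s$ and an even $t$. For large $n$ there is a hierarchy with $l=1$ on which every classifier errs, for some source, with probability at least $(1-\Delta^2/4)^{t/2}/(3(t+1))$.*

*Proof.* Let the root be uniform, and put $\alpha=\Delta/2$. Give each term the multiplier $(1+\alpha)/(1-\alpha)$ with probability $(1-\alpha)/2$, and its reciprocal otherwise. Then $\mathrm E\|\mathcal E\|_1=\Delta$ and the slope is $\Omega(\sqrt n)$.

The set of increased terms has mass tending to $(1-\alpha)/2$ under $T_0$ and to $(1+\alpha)/2$ under $T_1$. Both topics are uniform on this set and on its complement. Documents with exactly $t/2$ words in the set therefore contribute at least
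$$\binom t{t/2}\Big(\frac{1-\alpha^2}4\Big)^{t/2}-o(1)\ \ge\ \frac{(1-\alpha^2)^{t/2}}{t+1}-o(1)$$
to the sum of the errors for the sources $T_0$ and $T_1$. ■

The extra factor in Theorem 3.4 is also necessary.

THEOREM 4.2. *For $0<\delta\le1/100$ there is a $\delta$-separated problem, given by two three-state Markov chains, in which every estimator has worst-case error $\Omega(\delta\ln(1/\delta)/\ln\ln(1/\delta))$.*

*Proof.* Put $\xi=\delta/2$, and let $l$ be the largest integer with $l^l\le1/\xi$. The states are $0,1,2$, and $x_0=0$.

- Under $q$, state 0 moves to 1 with probability $\xi$, and no other change occurs.
- Under $p$, state 0 moves to 1. State 1 stays with probability $1/l$ and otherwise moves to 2, which is absorbing.

Under $q$ the chain is in state 1 with probability at most $l\xi$. The overlap of $H_{j-1}$ and $H_j$ is thus at most $\xi+l\xi/l=\delta$.

For $0\le a<b\le l$, consider the string $0^a1^{b-a}2^{l-b}$. Both $(1-\xi)^l$ and $1-1/l$ are at least $1/2$. So the string has probability at least $l^{-l}/4\ge\xi/4$ under $H_a$, and at least $\xi/4$ under $H_b$. Any answer is wrong for $a$ or for $b$. There are $l(l+1)/2$ such strings and $l+1$ hypotheses, so some hypothesis has error at least $l\xi/8$. Finally, $l=\Theta(\ln(1/\delta)/\ln\ln(1/\delta))$. ■

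**4.2 Maximum likelihood.** The next two constructions use a uniform root and a fixed number of mutations. Each term carries a label from a finite set. Its multipliers take finitely many values, with laws depending only on its label and its own earlier multipliers.

As $n\to\infty$, the law of large numbers gives the following facts. All normalizations tend to one, and the words of a document are distinct with probability tending to one. Their histories are asymptotically independent, with laws reweighted by the product of the multipliers along the source's lineage. The expected mutation sizes will have limits at least $2/5$, and the slopes will be $\Omega(\sqrt n)$. So for $\Delta=1/3$ and any fixed $s$, the probability of a pass tends to zero.

THEOREM 4.3. *Let $\Delta=1/3$. For every $t$ and $\varepsilon>0$ there is an $l$ such that, for every $s$, some adversary has the following property. For $w\sim T_l^{\otimes t}$, the index $l$ maximizes $T_j^{\otimes t}(w)$ with probability at most $\varepsilon$.*

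*Proof.* Choose $J$ with $(1-2^{-t})^J\le\varepsilon/3$, and divide the terms evenly among the labels $\{0,1\}^J$. For $r=1,\dots,J$ in turn, put
$$\xi_r=2^{-1-t(N_1+\dots+N_{r-1})},$$
and choose $N_r$ with $t(1-\xi_r/2)^{N_r}\le\varepsilon/(3J)$. The path runs through stages $J,J-1,\dots,1$, and stage $r$ has $N_r$ steps. During stage $r$:

- A term whose $r$th bit is 0 gets multiplier 0 or 2, with equal probabilities, at every step. These terms have limiting mass $1/2$ and supply the required mutation size.
- A term whose $r$th bit is 1 gets $\xi_r$ or $2-\xi_r$, with equal probabilities, until it first gets $\xi_r$. It then gets 1 for the rest of the stage.

In the limit, the labels of the words are independent and uniform. A word still waiting for $\xi_r$ gets it with probability $\xi_r/2$ at each step. So with probability at least $1-2\varepsilon/3$, there is a stage $r$ in which all $t$ words have bit 1 and all get $\xi_r$.

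Let $i$ be the last step of that stage at which one of them gets $\xi_r$. From step $i$ to the end of the stage, the product of their multipliers is at most $\xi_r$. Later stages contribute at most $2^{t(N_1+\dots+N_{r-1})}$. Hence $T_l^{\otimes t}(w)\le(1/2+o(1))\,T_{i-1}^{\otimes t}(w)$. ■

This path is extremely deep. It rules out a depth-free guarantee for maximum likelihood, but says little about shallow hierarchies.

**4.3 Mixtures.** The relevance vector of a mixture, as defined in [15], moves the weight of each topic to its deepest ancestor on the path. We show that Theorem 3.7 cannot be extended to this vector.

THEOREM 4.4. *Let $\Delta=1/3$, and fix $t$, $s$ and $\varepsilon>0$. There is an adversary with four topics and a path $T_0,T_1,T_2$, together with two mixtures whose relevances are $(\frac13,0,\frac23)$ and $(\frac13,\frac23,0)$, such that the two joint laws of the path and a $t$-word document are within $\varepsilon$ in total variation.*

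*Proof.* To *thin at rate $p$* is to use multiplier $1/p$ with probability $p$, and 0 otherwise. Let $\zeta>0$ be small. Thin the root at rate $\zeta$ to get a child $B$, and independently at rate $1/2$ to get a child $T_1$. Obtain $T_2$ by thinning $T_1$ at rate $\zeta$ on the support of $B$, and at rate $4/5$ elsewhere.

The path partitions the terms into four classes, and this partition determines the path. As $n\to\infty$ and then $\zeta\to0$, the class masses converge in probability to the following values.

| | absent from $T_1$ | in $T_1$, absent from $T_2$ | last multiplier $5/4$ | last multiplier $1/\zeta$ |
|---|---|---|---|---|
| $T_0$ | 1/2 | 1/10 | 2/5 | 0 |
| $T_1$ | 0 | 1/5 | 4/5 | 0 |
| $T_2$ | 0 | 0 | 1 | 0 |
| $B$ | 1/2 | 1/2 | 0 | 0 |

The mixtures $\frac13B+\frac23T_2$ and $\frac13T_0+\frac23T_1$ have the stated relevances. Both have limiting class masses $(\frac16,\frac16,\frac23,0)$. So the two joint laws of the partition and the sequence of word classes become arbitrarily close.

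The construction is invariant under permutations of the terms. Given the partition, the sequence of classes and the event that the words are distinct, the document is therefore uniform over the compatible sequences in both cases. Repeated words have vanishing probability, and the theorem follows. ■

**Remark:** The same hierarchy defeats the pseudoinverse classifier on a single topic. In the table, the row of $B$ equals that of $T_0+2T_1-2T_2$. The three path topics are uniform within classes and their rows are linearly independent, so the optimal pseudoinverse has bounded entries. Take $t$ large, then $\zeta$ small, then $n$ large. By the symmetry above, a document from $B$ receives relevances close to $(1,2,-2)$ and is assigned to $T_1$ instead of $T_0$.

Corollary 3.6 of [15] thus needs a restriction on the adversary. Its proof treats the pseudoinverse as independent of the off-path mutations, which is justified when the adversary's choices on a branch depend only on its ancestors. Theorem 3.7 needs no such restriction.

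## 5 Conclusions and Open Problems

To first order, placing a single-topic document on a path of any depth takes as many words as separating one parent from one child. Two questions remain. We do not know whether the slope in (H) can be made logarithmic in $1/\delta$ while keeping the optimal exponent. We also do not know whether the whole relevance vector of a mixture can be estimated in $L_\infty$ from a depth-independent number of words when the adversary cannot look across branches.
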